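\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{propo}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\HLP}{\mathit{HLP}_{MA}}
\newcommand{\SK}{\mathit{SK}}
\newcommand{\FZP}{\mathit{FZ}\text{-}P}
\newcommand{\FZS}{\mathit{FZ}\text{-}S}
\newcommand{\PS}{\mathit{PS}}

\title{On the LP bound of supermodular formulations for Multiple Allocation Hub Location:\\ a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez and Zerega state that their supermodular formulation for the multiple allocation hub location problem has the same Linear Programming bound as the strong 4-index path formulation. We show that this fails on a three-node instance that meets all their assumptions. We give a short proof of the inequality that does hold, and a short proof that equality is restored by a different family of constraints, still with 1- and 2-index variables only. This family can be separated in polynomial time but may be exponentially large. We prove that exponential size is unavoidable for formulations of this type.
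\end{abstract}

\section{Introduction}\label{sec:intro}

In a hub location problem, flows between pairs of nodes travel through intermediate facilities, called hubs, and receive a discount on the legs that join two hubs. The subject goes back to O'Kelly \cite{OK}. We consider the uncapacitated problem with multiple allocation (MA-HLP), in which every commodity chooses its own hubs and the sum of setup and routing costs is minimized.

The classical linear models have one variable for each commodity and pair of hubs. They originate with Campbell \cite{Ca} and were strengthened by Skorin-Kapov et al.\ \cite{SK}, whose model we call $\SK$, and then by Hamacher et al.\ \cite{Ha} and Mar\'in et al.\ \cite{Ma}, whose model we call $\HLP$. Their Linear Programming (LP) bounds are strong, at the price of $\mathcal O(n^4)$ variables. Contreras et al.\ \cite{CCL} eliminate the path variables by Benders decomposition. Garc\'ia et al.\ \cite{Ga} and Contreras and Fern\'andez \cite{CF} instead obtain models with $\mathcal O(n^2)$ variables by sorting the routing costs of each commodity.

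Fern\'andez and Zerega \cite{FZ} modify the supermodular model of \cite{CF} into a formulation $\FZS$. Writing $v(\cdot)$ for the LP bound, their main result is $v(\FZS)=v(\HLP)$. They derive it by equating both sides with the bound of an auxiliary path formulation, $\FZP$.

Our aim was a simpler proof of this result. \emph{The result is false as stated, so we do not prove it.} What we prove is
\begin{equation}\label{chain}
v(\FZS)\ \le\ v(\PS)=v(\SK)=v(\HLP)\ \le\ v(\FZP),
\end{equation}
where both inequalities can be strict under the assumptions of \cite{FZ}. Here $\PS$ is a formulation based on node potentials that uses a subset of the variables of $\FZS$. Thus the bound of $\HLP$ can be reached with 1- and 2-index variables, on every instance. What cannot be kept is the polynomial number of constraints of $\FZS$.

That a Benders reformulation preserves the LP bound is standard \cite{Be}, and the constraints of $\PS$ are Benders cuts of the kind used in \cite{CCL}. What we add on this point is their explicit form, with a proof that also yields $v(\SK)=v(\HLP)$. The tools are classical. One is the continuous knapsack argument behind closed-form Benders cuts in facility location (see, e.g., \cite{FLS}). The other is the passage from a dual solution to a Lipschitz potential, borrowed from Kantorovich--Rubinstein duality (see \cite{Vi}). The only result that we use without proof is LP duality.

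Section \ref{sec:notation} fixes the notation. Section \ref{sec:existing} recalls the existing formulations, proves the two inequalities in \eqref{chain}, and gives the counterexamples. Section \ref{sec:new} proves the corrected theorem and the lower bound on the number of constraints. Section \ref{sec:conclusions} concludes.

\section{Notation and problem definition}\label{sec:notation}

Let $V=\{1,\dots,n\}$, let $E$ be the set of all edges $ij=\{i,j\}$ with $i\ne j$, and let $\delta(i)$ be the set of edges containing $i$. The unit costs $c_{ij}\ge0$ satisfy the triangle inequality and $c_{ii}=0$. They need not be symmetric. Opening a hub at node $i$ costs $f_i$. Each commodity $r$ in a nonempty set $R$ has an origin $o^r$, a destination $d^r$ and a demand $w^r\ge0$. The interhub, access and distribution factors are $\alpha\in[0,1]$ and $\gamma,\theta>\alpha$. We write $t^+=\max\{t,0\}$.

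\subsection{Problem definition}

Sending commodity $r$ along the path $o^r-i-j-d^r$, where $i=j$ is allowed, costs
\[
C_{rij}=a_{ri}+g_{rij}+b_{rj},\qquad\text{with}\quad
a_{ri}=w^r\gamma c_{o^ri},\quad g_{rij}=w^r\alpha c_{ij},\quad b_{rj}=w^r\theta c_{jd^r}.
\]
The MA-HLP asks for a nonempty set $Q\subseteq V$ of hubs minimizing
$\sum_{i\in Q}f_i+\sum_{r\in R}\min_{i,j\in Q}C_{rij}$.

A \emph{route} is a set $p$ of one or two nodes. Its cost is
\[
F_{rp}=H_{ri}:=C_{rii}\quad\text{if }p=\{i\},\qquad\qquad
F_{rp}=\min\{C_{rij},C_{rji}\}\quad\text{if }p=ij.
\]
The edges that are cheaper than both of their endnodes form the set
$E^r=\{e=ij\in E: F_{re}<\min\{H_{ri},H_{rj}\}\}$.

Two further assumptions are made in \cite{FZ}: the commodities with positive demand induce a connected graph, and optimal solutions open at least two hubs. All our examples satisfy both, while our proof of \eqref{chain} needs neither. In all examples, costs are symmetric, $\gamma=\theta=1$ and $w^r=1$.

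\section{Existing formulations for the MA-HLP}\label{sec:existing}

\subsection{Formulations with path variables}

Let $z_i$ indicate that hub $i$ is open, and let $X_{rij}$ be the fraction of commodity $r$ sent along $o^r-i-j-d^r$. The formulation of \cite{Ha,Ma} is
\begin{subequations}
\begin{align}
(\HLP)\qquad \min\ &\sum_{i\in V}f_iz_i+\sum_{r\in R}\sum_{i,j\in V}C_{rij}X_{rij}\notag\\
\text{s.t. }&\sum_{i,j\in V}X_{rij}=1 && r\in R\label{unit}\\
&X_{rii}+\sum_{j\ne i}(X_{rij}+X_{rji})\le z_i && r\in R,\ i\in V\label{load}\\
&z\in\{0,1\}^V,\ X\ge0.\notag
\end{align}
\end{subequations}
We call the left-hand side of \eqref{load} the \emph{load} of node $i$. Formulation $\SK$ replaces \eqref{load} by its consequences
\begin{equation}\label{rowcol}
\sum_{j\in V}X_{rij}\le z_i,\qquad \sum_{j\in V}X_{rji}\le z_i\qquad\qquad r\in R,\ i\in V.
\end{equation}

Formulation $\FZP$ assigns every commodity to an edge $e=ij$, at cost $\overline F_{re}=\min\{F_{re},H_{ri},H_{rj}\}$:
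\begin{align}
(\FZP)\qquad \min\ &\sum_{i\in V}f_iz_i+\sum_{r\in R}\sum_{e\in E}\overline F_{re}x_{re}\notag\\
\text{s.t. }&\sum_{e\in E}x_{re}=1 && r\in R\notag\\
&0\le x_{re}\le y_e && r\in R,\ e\in E\notag\\
&\sum_{e\in\delta(i)}x_{re}\le z_i && r\in R,\ i\in V\label{degree}\\
&y\in\{0,1\}^E,\ z\in\{0,1\}^V.\notag
\end{align}

\begin{propo}\label{prop:P}
$v(\HLP)\le v(\FZP)$.
\end{propo}

\begin{proof}
Given a solution to the LP relaxation of $\FZP$, send each amount $x_{re}$ along a path attaining $\overline F_{re}$. The cost is unchanged. This path uses no hub outside $e$, so \eqref{degree} implies \eqref{load}.
\end{proof}

The reverse inequality, asserted in \cite[Proposition 1]{FZ}, can fail.

\begin{exam}\label{ex:P}
Let $n=3$, $\alpha=3/4$, $c_{ij}=4$ for $i\neq j$, and $f_i=4$ for all $i$. The commodities are $(1,2)$, $(1,3)$ and $(2,3)$. Solutions with one, two and three hubs cost $20$, $19$ and $21$, respectively.

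In $\HLP$, take $z=(\frac12,\frac12,\frac12)$ and send half of each commodity through its origin alone and half through its destination alone. This gives $v(\HLP)\le 6+12=18$.

In $\FZP$, commodity $r=(i,j)$ pays $4-x_{re}$, where $e=ij$. Adding \eqref{degree} for $i$ and $j$ gives $1+x_{re}\le z_i+z_j$, so it pays at least $5-z_i-z_j$. Adding \eqref{degree} over all nodes gives $\sum_i z_i\ge2$. Hence every feasible point has value at least $15+2\sum_iz_i\ge19$.
\end{exam}

The argument in \cite{FZ} moves the single-hub flow $X_{rii}$ onto an edge incident with $i$. That flow then also counts in \eqref{degree} at the other endnode of the edge, where there may be no room for it.

\subsection{The supermodular formulation $\FZS$}

Let $P^r$ consist of the single-node routes and the edges of $E^r$. Write $y_{\{i\}}$ for $z_i$, and define
\[
S_r(\lambda)=\lambda-\sum_{p\in P^r}(\lambda-F_{rp})^+\,y_p,\qquad\qquad \Lambda^r=\{F_{rp}:p\in P^r\}.
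\]
With a variable $\eta^r$ for the routing cost of commodity $r$, the formulation of \cite{FZ} is
\begin{subequations}
\begin{align}
(\FZS)\qquad \min\ &\sum_{i\in V}f_iz_i+\sum_{r\in R}\eta^r\notag\\
\text{s.t. }&\eta^r\ge S_r(\lambda) && r\in R,\ \lambda\in\Lambda^r\label{super}\\
&y_e\le z_i,\quad y_e\le z_j && e=ij\in E\label{link}\\
&y\in\{0,1\}^E,\ z\in\{0,1\}^V,\ \eta\ge0.\notag
\end{align}
\end{subequations}
In \cite{FZ} the routes are sorted by cost and the sum runs over those preceding the route of cost $\lambda$. This is the same inequality, since the other terms vanish.

\begin{rem}\label{rem:readings}
Two details in \cite{FZ} admit more than one reading. First, a fictitious edge may add a large value $M$ to $\Lambda^r$. All our results hold with or without it. Second, single-node routes are listed only for the nodes of a set $V^r\subseteq V$, which is said to equal $V$ apart from rare exceptions. We take $V^r=V$. Our counterexample to the main result, Example \ref{ex:S}, works for every choice of $V^r$.
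\end{rem}

Given $y,z\ge0$, call $x\in\mathbb R^{P^r}$ \emph{admissible} if $\sum_px_p=1$ and $0\le x_p\le y_p$ for all $p\in P^r$. The next lemma contains the value formula of \cite[Proposition 2]{FZ}, and replaces the case analysis given there by one identity. It is the counterpart for $\FZS$ of the equivalence between the two formulations of \cite{CF}.

\begin{lema}\label{lem:knap}
For every admissible $x$ and every real $\lambda$, we have $S_r(\lambda)\le\sum_pF_{rp}x_p$. If admissible vectors exist, the least of their costs equals $\max_{\lambda\in\Lambda^r}S_r(\lambda)$.
\end{lema}

\begin{proof}
Since $\sum_px_p=1$,
\[
\sum_pF_{rp}x_p-S_r(\lambda)=\sum_p(F_{rp}-\lambda)^+x_p+\sum_p(\lambda-F_{rp})^+(y_p-x_p)\ \ge\ 0.
\]
Now fill the routes up to their capacities $y_p$, cheapest first, until one unit has been sent, and let $\lambda$ be the cost of the last route used. Then both sums on the right vanish.
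\end{proof}

So the LP relaxation of $\FZS$ allows \emph{each route} through node $i$ to carry $z_i$, whereas \eqref{load} allows \emph{all these routes together} to carry $z_i$. This explains both the half of the claimed equality that holds and the half that fails.

\begin{propo}\label{prop:S}
$v(\FZS)\le v(\HLP)$.
\end{propo}

\begin{proof}
Let $(z,X)$ be feasible for the LP relaxation of $\HLP$. Put $y_{ij}=\min\{z_i,z_j\}$ and $\eta^r=\sum_{i,j}C_{rij}X_{rij}$. For a given $r$, place $X_{rii}$ on route $\{i\}$ and $X_{rij}+X_{rji}$ on route $ij$. Then move the flow of each edge outside $E^r$ to its cheaper endnode. Neither the cost nor any load increases, so the result is admissible and costs at most $\eta^r$. By Lemma \ref{lem:knap}, $(z,y,\eta)$ satisfies \eqref{super}.
\end{proof}

\begin{exam}[The main result of \cite{FZ} is false]\label{ex:S}
Let $n=3$, with commodities $(1,2)$ and $(1,3)$, and
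\[
c_{12}=c_{13}=4,\qquad c_{23}=1,\qquad \alpha=\tfrac12,\qquad f=(2,1,1).
\]
The route costs of $r=(1,2)$ are shown below, and $E^r=\{12,13\}$. Those of $(1,3)$ are obtained by exchanging nodes $2$ and $3$.
\[
\begin{array}{c|cccccc}
p & 12 & 13 & \{1\} & \{2\} & 23 & \{3\}\\ \hline
F_{rp} & 2 & 3 & 4 & 4 & 9/2 & 5
\end{array}
\]
Opening all three hubs costs $8$ in total, and any single hub costs $10$. So every optimal solution has at least two hubs.

\emph{The bound of $\HLP$ is $8$.} The table shows that $F_{rp}\ge4-|p\cap\{1,2\}|$ for every route $p$. By \eqref{unit} and \eqref{load}, commodity $(1,2)$ therefore pays at least $4-z_1-z_2$. Likewise, $(1,3)$ pays at least $4-z_1-z_3$. Adding the setup cost $2z_1+z_2+z_3$ gives $8$.

\emph{The bound of $\FZS$ is at most $7$.} Set all variables $y_e$ and $z_i$ to $\frac12$. For either commodity, $x_{12}=x_{13}=\frac12$ is admissible and costs $\frac52$. By Lemma \ref{lem:knap}, $\eta^r=\frac52$ satisfies \eqref{super} for every real $\lambda$. The objective value is $2+5=7$. No single-node route is used, so the choice of $V^r$ plays no role.
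\end{exam}

The proofs of \cite[Lemma 3 and Corollary 1]{FZ} require the cheapest-first routing to satisfy \eqref{degree}. In Example \ref{ex:S} this routing is $x_{12}=x_{13}=\frac12$. It puts load $1$ on node $1$, although $z_1=\frac12$.

\begin{rem}
The ratio $v(\HLP)/v(\FZS)$ is unbounded. Let $k=n-1\ge2$ and $\alpha=0$. Place nodes $2,\dots,n$ at distance $2$ from node $1$ and at distance $1/k^2$ from each other. Take the $k$ commodities $(1,j)$, with $f_1=k$ and all other setup costs zero. Opening all hubs costs $k$, and a single hub costs at least $2k$. Routes avoiding node $1$ cost at least $2$, so every point of the relaxation of $\HLP$ has value at least $kz_1+2k(1-z_1)\ge k$. In $\FZS$, take $z_1=y_{1j}=1/k$ and $z_j=1$ for $j\ge2$. Each edge $1j$ lies in every $E^r$ and costs at most $1/k^2$. Spreading each commodity evenly over these edges gives $v(\FZS)\le1+1/k$.
\end{rem}

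\section{A reinforced formulation based on potentials}\label{sec:new}

Inequality \eqref{super} compares the cost of a whole route with a threshold $\lambda$. We instead split the threshold at each node $i$, into a part $\pi_i$ for the access arc and a part $\lambda-\pi_i$ for the distribution arc. The splits allowed for commodity $r$ are the \emph{potentials}
\[
\Pi^r=\{\pi\in\mathbb R^V:\ \pi_j-\pi_i\le g_{rij}\ \text{ for all }i,j\in V\}.
\]
This leads to a formulation with $n+|R|$ variables:
\begin{subequations}
\begin{align}
(\PS)\quad \min\ &\sum_{i\in V}f_iz_i+\sum_{r\in R}\eta^r\notag\\
\text{s.t. }&\eta^r\ge\lambda-\sum_{i\in V}\big[(\pi_i-a_{ri})^++(\lambda-\pi_i-b_{ri})^+\big]z_i && r\in R,\ \lambda\in\mathbb R,\ \pi\in\Pi^r\label{pot}\\
&\sum_{i\in V}z_i\ge1\label{onehub}\\
&z\in\{0,1\}^V.\notag
\end{align}
\end{subequations}
Finitely many of the inequalities \eqref{pot} suffice; see Remark \ref{rem:sep}.

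\subsection{Relating $\PS$ and $\HLP$}

Let $Z=\{z\in[0,1]^V:\sum_iz_i\ge1\}$. In the LP relaxations of both $\SK$ and $\HLP$, a vector $z$ extends to a feasible solution exactly when $z\in Z$. For necessity, sum the first inequalities of \eqref{rowcol} over $i$. For sufficiency, take $X_{rii}=z_i/\sum_jz_j$. For $z\in Z$, let $\varphi^{SK}_r(z)$ and $\varphi_r(z)$ be the least routing costs of commodity $r$ in these two relaxations. Let $\rho_r(z)$ be the supremum of the right-hand sides of \eqref{pot}.

\begin{propo}\label{prop:main}
For all $r\in R$ and $z\in Z$, we have $\rho_r(z)=\varphi^{SK}_r(z)=\varphi_r(z)$.
\end{propo}

\begin{proof}
We drop the index $r$. Since \eqref{load} implies \eqref{rowcol}, we have $\varphi^{SK}(z)\le\varphi(z)$. Two inequalities remain.
\begin{itemize}
\item $\rho(z)\le\varphi^{SK}(z)$. For every $\lambda$, every potential $\pi$ and all $i,j\in V$,
\[
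C_{ij}\ \ge\ a_i+(\pi_j-\pi_i)+b_j\ \ge\ \lambda-(\pi_i-a_i)^+-(\lambda-\pi_j-b_j)^+.
\]
Multiply by $X_{ij}$, sum over $i$ and $j$, and apply \eqref{unit} and \eqref{rowcol}.

\item $\varphi(z)\le\rho(z)$. By LP duality, $\varphi(z)$ is the maximum of $\lambda-\sum_iu_iz_i$ subject to
\begin{equation}\label{dual}
u\ge0,\qquad \lambda\le C_{ii}+u_i\quad(i\in V),\qquad \lambda\le C_{ki}+u_k+u_i\quad(k\ne i).
\end{equation}
The last inequality also holds for $k=i$, by the first two. Take an optimal $(\lambda,u)$ and define
\begin{equation}\label{transform}
\pi_i=\min_{k\in V}\,(a_k+u_k+g_{ki}).
\end{equation}
This is a potential, because $g_{kj}\le g_{ki}+g_{ij}$. Fix $i$, and put $\sigma=\pi_i-a_i$ and $\tau=\lambda-\pi_i-b_i$. Choosing $k=i$ in \eqref{transform} gives $\sigma\le u_i$. The last inequality of \eqref{dual}, for a minimizing $k$, gives $\tau\le u_i$. The middle one gives $\sigma+\tau=\lambda-C_{ii}\le u_i$. Hence
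\[
\sigma^++\tau^+=\max\{0,\ \sigma,\ \tau,\ \sigma+\tau\}\le u_i.
\]
So the right-hand side of \eqref{pot} for $(\lambda,\pi)$ is at least $\lambda-\sum_iu_iz_i=\varphi(z)$.\qedhere
\end{itemize}
\end{proof}

\begin{coro}[Corrected theorem]\label{cor:main}
On every instance, $\PS$ is a valid formulation for the MA-HLP, and
\[
v(\PS)=v(\SK)=v(\HLP).
\]
The same bound is obtained by adding \eqref{pot} and \eqref{onehub} to $\FZS$.
\end{coro}

\begin{proof}
By Proposition \ref{prop:main}, all three bounds equal the minimum of $\sum_if_iz_i+\sum_r\varphi_r(z)$ over $Z$. For binary $z\in Z$ we have $\varphi_r(z)=\min\{C_{rij}:z_i=z_j=1\}$, which gives validity. The augmented $\FZS$ contains the constraints of $\PS$, so its bound is at least $v(\PS)$. Its bound is at most $v(\HLP)$, because the point built in the proof of Proposition \ref{prop:S} has $z\in Z$ and $\eta^r\ge\varphi_r(z)=\rho_r(z)$.
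\end{proof}

The equality $v(\SK)=v(\HLP)$ is consistent with the fact that \eqref{load} defines a smaller polytope than \eqref{rowcol}. It concerns optimal values only, and its proof uses the triangle inequality.

\begin{rem}\label{rem:sep}
The polyhedron \eqref{dual} contains no line and does not depend on $z$. So it suffices to keep one inequality \eqref{pot} for each of its vertices, with $\pi$ given by \eqref{transform}. To separate at $z\in Z$, solve the transportation-type problem that defines $\varphi^{SK}_r(z)$. Let $\lambda$ and $u',u''\ge0$ be optimal multipliers of \eqref{unit} and \eqref{rowcol}, so that $\lambda\le C_{rij}+u'_i+u''_j$ for all $i,j$. Then $(\lambda,u'+u'')$ satisfies \eqref{dual} and has value $\varphi^{SK}_r(z)=\varphi_r(z)$. Hence \eqref{transform} yields, in polynomial time, an inequality \eqref{pot} with the largest right-hand side at $z$.
\end{rem}

\subsection{The number of inequalities}

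One might hope to repair $\FZS$ with a better polynomial-size list of inequalities of the same shape. This is impossible even for one commodity. A \emph{savings formulation} minimizes $\sum_if_iz_i+\eta$ over binary $y,z$, subject to \eqref{link}, optionally \eqref{onehub}, and $m$ inequalities
\[
\eta\ge\lambda-\sum_{i\in V}u_iz_i-\sum_{e\in E}q_ey_e,\qquad u,q\ge0,
\]
whose coefficients do not depend on $f$. A constraint $\eta\ge0$ counts as one of them. Both $\FZS$ and the finite version of $\PS$ are of this type.

\begin{propo}\label{prop:size}
For every $k\ge1$ there is a network with $n=3k+4$ nodes and one commodity with the following property. If a savings formulation has LP bound $v(\HLP)$ for every $f\ge0$ for which all optimal solutions of the MA-HLP open at least two hubs, then $m\ge2^k$.
\end{propo}

\begin{proof}
Let $V$ be the union of $V_1=\{o,s_0,s_1,\dots,s_k\}$ and $V_2=\{d,t_0,t_1,t'_1,\dots,t_k,t'_k\}$. Distinct nodes in the same part are at distance $1$. The pairs $s_ht_h$ and $s_ht'_h$, for $1\le h\le k$, are at distance $4$, and all other pairs are at distance $5$. This is a metric. The commodity is $(o,d)$, with $w=\gamma=\theta=1$ and $\alpha=\frac12$.

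Let $D=\{z\in[0,1]^V:z_{s_0}=z_{t_0}=1\}$. Let $\psi(z)$ be the least $\eta$ allowed at $z$ by the LP relaxation of the savings formulation. It is attained with $y_{ij}=\min\{z_i,z_j\}$. Therefore $\psi$ is a maximum of finitely many affine functions with nonpositive slopes. By \eqref{dual}, so is $\varphi$.

We first show that $\psi=\varphi$ on $D$. Consider any $f\ge0$ with $f_{s_0}=f_{t_0}=0$. The hub set $\{s_0,t_0\}$ costs $\frac92$ and every single hub costs at least $5$, so the hypothesis applies. By monotonicity, both relaxations have optimal solutions in $D$. Thus
\[
\min_{z\in D}\,\big(f\cdot z+\psi(z)\big)=\min_{z\in D}\,\big(f\cdot z+\varphi(z)\big).
\]
Given $\bar z\in D$, choose $-f$, on the coordinates other than $s_0$ and $t_0$, to be the slope of an affine piece of $\varphi$ active at $\bar z$. Then $\bar z$ attains the minimum on the right, so $\psi(\bar z)\ge\varphi(\bar z)$. Exchanging the two functions gives the reverse inequality.

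Now let $z\in D$ satisfy $z_o=z_d=0$ and $\sum_{h\ge1}z_{s_h}<1$. Among the routes avoiding $o$ and $d$, the edges $s_ht_h$ and $s_ht'_h$ with $h\ge1$ cost $4$, and all others cost at least $\frac92$. The edge $s_0t_0$ costs exactly $\frac92$ and can carry the whole demand. Hence
\[
\varphi(z)=\frac92-\frac12\sum_{h=1}^k\min\{z_{s_h},\ z_{t_h}+z_{t'_h}\}.
\]
Choose such a point at which the $3k$ coordinates in this formula are positive and distinct, and $z_{s_h}=z_{t_h}+z_{t'_h}$ for every $h\ge1$. Let $z_{s_1},\dots,z_{s_k}$ vary in a small open box around it. On this box $\varphi$ has $2^k$ distinct affine pieces, each attained on a nonempty open set. Every $\min\{z_i,z_j\}$ is affine on the box, so there $\psi$ is a maximum of $m$ affine functions. Since $\psi=\varphi$, we get $m\ge2^k$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The LP bound of $\FZS$ never exceeds that of $\HLP$, and it can be smaller by an arbitrarily large factor, because $\FZS$ lets several routes each use the full capacity of a fractionally open hub. Splitting the threshold by a potential recovers the bound of $\HLP$ with $n+|R|$ variables, and the proof takes one application of LP duality. These findings concern LP bounds only; we have not repeated the computational experiments of \cite{FZ}.

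Proposition \ref{prop:size} covers formulations in which the 2-index variables are used as in $\FZS$. We leave open whether some other choice of $\mathcal O(n^2)$ variables attains the bound of $\HLP$ with polynomially many constraints that are independent of the setup costs.

\end{document}
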